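# A short proof of the low-rank error bound for the stochastic Galerkin coefficients of a log-normal field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the coefficient tensor of the stochastic Galerkin matrix for a log-normal conductivity with continuous mean and covariance functions on a compact domain. Espig, Hackbusch, Litvinenko, Matthies and Wähnert showed that a spatial quadrature with $R$ nodes approximates this tensor with canonical rank at most $R+1$. Their error bound involves neither the number of random variables nor the polynomial degrees. We derive this theorem from Bessel's inequality for a finite orthonormal family, without using the convergence of any Karhunen-Loève or polynomial chaos expansion. If the retained eigenvalues of the covariance operator are positive, a second use of Bessel's inequality removes the eigenfunctions from the bound. This sharpens their error estimate for the Gaussian covariance on unions of cuboids.

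**Keywords:** stochastic Galerkin matrix, canonical tensor format, log-normal random field, quadrature error, Bessel's inequality

**AMS Subject Classifications:** 65N30, 35R60, 15A69, 65D32

## 1 Introduction

Consider the equation $-\operatorname{div}(\kappa\nabla u)=f$ with zero boundary values on a compact domain $D\subset\mathbb R^d$. The conductivity $\kappa$ is a random field over a probability space $(\Omega,\mathcal A,\mathbb P)$. We work under the hypothesis of Espig, Hackbusch, Litvinenko, Matthies and Wähnert [6].

**Assumption 1.** *The conductivity is $\kappa=\exp\gamma$ with a Gaussian random field $\gamma$. Its mean $m_\kappa$ is continuous on $D$, and its covariance $\Gamma_\kappa$ is continuous on $D\times D$.*

We write $\langle X,Y\rangle=\mathbb E(XY)$ and regard the centred fields $\tilde\kappa$ and $\tilde\gamma$ as maps from $D$ to $L^2(\Omega)$. Every Gaussian variable $X$ satisfies

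$$\mathbb E\,e^X=\exp\big(\mathbb EX+\tfrac12\operatorname{Var}X\big).\tag{1}$$

Hence the covariance of $\gamma$ is the continuous function $\Gamma_\gamma=\ln\big(1+\Gamma_\kappa/(m_\kappa\otimes m_\kappa)\big)$. As both covariances are continuous, so are the maps $\tilde\kappa$ and $\tilde\gamma$.

Let $(\lambda_l,\kappa_l)$ and $(\lambda_k',\gamma_k)$ be the eigenpairs of the integral operators with kernels $\Gamma_\kappa$ and $\Gamma_\gamma$. The eigenvalues are in decreasing order and the eigenfunctions are orthonormal in $L^2(D)$. Fix $M,K\in\mathbb N$ and $\boldsymbol p\in\mathbb N^K$, and put $g_k=\sqrt{\lambda_k'}\,\gamma_k$. We use the continuous versions of the $g_k$ and of $\kappa_1,\dots,\kappa_M$. If $\lambda_l>0$, the eigenvalue equation provides such a version of $\kappa_l$. Otherwise its continuity is a requirement, implicit in [6], for applying a quadrature.

For $\boldsymbol\iota$ in $\mathcal J_{2\boldsymbol p}=\{\boldsymbol\iota\in\mathbb N_0^K:\iota_k\le 2p_k\}$ and $1\le l\le M$, define

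$$f_{\boldsymbol\iota}=m_\kappa\Big(\prod_{k=1}^K\frac{g_k^{\iota_k}}{\sqrt{\iota_k!}}-\delta_{0\boldsymbol\iota}\Big),\qquad \xi_l^{(\boldsymbol\iota)}=\int_D\kappa_l(x)f_{\boldsymbol\iota}(x)\,dx.\tag{2}$$

This is the coefficient tensor $\boldsymbol\xi$ of [6, (22)]. It enters the truncated stochastic Galerkin matrix through

$$\mathbf K=\boldsymbol\Delta_{\boldsymbol 0}\otimes\boldsymbol K_0+\sum_{l=1}^M\sum_{\boldsymbol\iota\in\mathcal J_{2\boldsymbol p}}\xi_l^{(\boldsymbol\iota)}\Big(\bigotimes_{k=1}^K\boldsymbol\Delta_{\iota_k}\Big)\otimes\boldsymbol K_l ,$$

where the $\boldsymbol K_l$ are spatial stiffness matrices and the matrices $\boldsymbol\Delta$ contain normalised triple products of Hermite polynomials. A short sum of elementary tensors approximating $\boldsymbol\xi$ therefore gives a short sum of Kronecker products approximating $\mathbf K$. For related work in the tensor train and hierarchical formats, see [4, 5].

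The purpose of this note is to simplify the proof of the main theorem of [6], which bounds the error of replacing the integral in (2) by a quadrature. The only earlier proof known to us is the original one. It expands $\Gamma_\kappa$ by Parseval's identity into a series over all Hermite polynomials in infinitely many variables. It then multiplies out the squared errors, enlarges the index set, and passes the infinite sum through the resulting integrals and quadrature sums. This relies on the completeness theorem of Cameron and Martin [1] and on the measurability of $\kappa$ with respect to the Karhunen-Loève variables of $\gamma$, in particular at the nodes.

All these steps can be dropped by applying the quadrature to the random field first. For each $l$, the quadrature error of $\kappa_l\tilde\kappa$ is a single random variable. The entries of the error tensor are finitely many of its Fourier coefficients, and the asserted bound is its variance. Bessel's inequality then finishes the proof.

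The construction of the approximation and its rank count are due to [6], as is the comparison of Hermite coefficients with the covariance. Expressing a mean-square quadrature error through the covariance is classical, see Sacks and Ylvisaker [12] and Ritter [11]. The same computation gives the worst-case error in a reproducing kernel Hilbert space, see e.g. [3]. Our contribution is the reduction of the tensor estimate to that computation.

Section 2 recalls the canonical format and proves the two standard facts about Hermite polynomials that we need. Subsection 3.1 contains the main theorem and its proof. Subsection 3.2, which that proof does not use, treats the Gaussian covariance.

## 2 Tensor format and Hermite coefficients

### 2.1 The canonical tensor format

**Definition 2.1** (Rank, Frobenius norm, [9]). *A tensor has* canonical rank *at most $r$ if it is a sum of $r$ elementary tensors $v_1\otimes\dots\otimes v_{K+1}$. Its* Frobenius norm *$\|\cdot\|_F$ is the Euclidean norm of its entries.*

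### 2.2 The Hermite coefficients of $\kappa$

In this subsection let $\lambda_K'>0$. Define $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ by

$$\theta_k=\frac1{\sqrt{\lambda_k'}}\int_D\gamma_k(x)\tilde\gamma(x)\,dx .$$

Integrals of continuous maps with values in a Hilbert space are understood in the sense of Bochner, so they commute with inner products. The Hermite polynomials are given by their generating function:

$$W_t=\exp\big(t\cdot\boldsymbol\theta-\tfrac12|t|^2\big),\qquad H_{\boldsymbol\iota}(\boldsymbol\theta)=\partial_t^{\boldsymbol\iota}W_t\big|_{t=0},\qquad e_{\boldsymbol\iota}=\frac{H_{\boldsymbol\iota}(\boldsymbol\theta)}{\sqrt{\boldsymbol\iota!}}.$$

The following lemma is standard (cf. [10, Chapter 3]) and is quoted without proof in [6]. It says that (2) consists of Fourier coefficients of $\tilde\kappa$.

**Lemma 2.2.** *The $e_{\boldsymbol\iota}$ are orthonormal, and $\langle\tilde\kappa(x),e_{\boldsymbol\iota}\rangle=f_{\boldsymbol\iota}(x)$ for every $x\in D$.*

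*Proof.* The $\theta_k$ are mean-square limits of linear combinations of values of $\tilde\gamma$, so they are centred and jointly Gaussian with $\gamma$. The eigenvalue equation gives $\langle\tilde\gamma(x),\theta_k\rangle=g_k(x)$ and $\langle\theta_j,\theta_k\rangle=\delta_{jk}$.

Let $X$ be jointly Gaussian with $\boldsymbol\theta$, and put $c_k=\operatorname{cov}(X,\theta_k)$. By (1), $\mathbb E(e^XW_t)=\mathbb E(e^X)\,e^{c\cdot t}$. For $|t|\le1$, each derivative of $W_t$ is bounded by a multiple of $e^{2|\boldsymbol\theta|}$. We may therefore differentiate under the expectation at $t=0$, which gives

$$\mathbb E\big(e^XH_{\boldsymbol\iota}(\boldsymbol\theta)\big)=\mathbb E(e^X)\,c^{\boldsymbol\iota}.$$

The choices $X=\gamma(x)$ and $X=0$ yield the formula for $f_{\boldsymbol\iota}$. The choice $e^X=W_s$ yields $\mathbb E(W_sH_{\boldsymbol\iota})=s^{\boldsymbol\iota}$, and applying $\partial_s^{\boldsymbol\alpha}$ at $s=0$ gives $\mathbb E(H_{\boldsymbol\alpha}H_{\boldsymbol\iota})=\boldsymbol\iota!\,\delta_{\boldsymbol\alpha\boldsymbol\iota}$. ∎

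## 3 Approximation of $\boldsymbol\xi$ with low rank

### 3.1 The error estimate

Choose any nodes $x_1,\dots,x_R\in D$ and real weights $w_1,\dots,w_R$. For a continuous map $F$ on $D$ with values in a real Hilbert space, put

$$\mathcal Q(F)=\sum_{j=1}^Rw_jF(x_j),\qquad \mathcal E(F)=\int_DF(x)\,dx-\mathcal Q(F).$$

For a continuous function of two variables, $\mathcal E\otimes\mathcal E$ means that $\mathcal E$ is applied in each variable in turn. Since $\mathcal E$ commutes with inner products, we have

$$\langle\mathcal E(F),v\rangle=\mathcal E\big(\langle F,v\rangle\big),\qquad \|\mathcal E(F)\|^2=(\mathcal E\otimes\mathcal E)\big(\langle F(x),F(y)\rangle\big),\tag{3}$$

where the second identity is the first one used twice. The approximation of $\boldsymbol\xi$ is

$$\eta_l^{(\boldsymbol\iota)}=\mathcal Q(\kappa_lf_{\boldsymbol\iota}).\tag{4}$$

**Theorem 3.1** ([6, Theorem 3.1]). *Under Assumption 1, the tensor $\boldsymbol\eta$ has canonical rank at most $R+1$, and*

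$$\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\le(\mathcal E\otimes\mathcal E)\Big(\Big[\sum_{l=1}^M\kappa_l\otimes\kappa_l\Big]\cdot\Gamma_\kappa\Big).\tag{5}$$

*The right-hand side is independent of $K$ and $\boldsymbol p$.*

*Proof.* Written out, (4) is a sum of $R+1$ elementary tensors:

$$\eta_l^{(\boldsymbol\iota)}=\sum_{j=1}^Rw_jm_\kappa(x_j)\kappa_l(x_j)\prod_{k=1}^K\frac{g_k(x_j)^{\iota_k}}{\sqrt{\iota_k!}}-\mathcal Q(\kappa_lm_\kappa)\prod_{k=1}^K\delta_{0\iota_k}.$$

If $\lambda_k'=0$, all entries with $\iota_k>0$ vanish in both tensors. We may thus discard such $k$ and assume $\lambda_K'>0$.

Put $Z_l=\mathcal E(\kappa_l\tilde\kappa)\in L^2(\Omega)$. By Lemma 2.2 and (3),

$$\xi_l^{(\boldsymbol\iota)}-\eta_l^{(\boldsymbol\iota)}=\mathcal E(\kappa_lf_{\boldsymbol\iota})=\langle Z_l,e_{\boldsymbol\iota}\rangle .$$

Bessel's inequality and (3) now give

$$\sum_{\boldsymbol\iota\in\mathcal J_{2\boldsymbol p}}\big|\xi_l^{(\boldsymbol\iota)}-\eta_l^{(\boldsymbol\iota)}\big|^2\le\|Z_l\|^2=(\mathcal E\otimes\mathcal E)\big([\kappa_l\otimes\kappa_l]\,\Gamma_\kappa\big).$$

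Adding these $M$ inequalities proves (5). ∎

**Remark 3.2.**

1. The preprint [6] prints $\sqrt{\iota_k!}$ in the formula (22) for $\boldsymbol\xi$, but $\iota_k!$ in the formula (23) for $\boldsymbol\eta$. Theorem 3.1 holds with either normalisation if it is used for both tensors. Indeed, passing to $\iota_k!$ preserves the rank and divides each entry of the error by $\sqrt{\boldsymbol\iota!}\ge1$. The two normalisations cannot be mixed. For $D=[0,1]$, $\gamma=\theta_1-\frac12$, $K=M=1$ and the midpoint rule, the right-hand side of (5) is zero, while the entries with $\iota_1=2$ would be $1/\sqrt2$ and $1/2$.

2. Log-normality enters only through the explicit form of $f_{\boldsymbol\iota}$, which gives the rank. The proof of (5) applies to every second-order field with continuous covariance and every finite orthonormal family $(e_{\boldsymbol\iota})$, if one defines $f_{\boldsymbol\iota}=\langle\tilde\kappa,e_{\boldsymbol\iota}\rangle$. This includes generalised polynomial chaos systems, which need not be complete [7].

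3. By the theorem of Pythagoras, the difference between the two sides of (5) is exactly $\sum_l\|Z_l-PZ_l\|^2$. Here $P$ is the orthogonal projection onto the span of the retained $e_{\boldsymbol\iota}$.

### 3.2 The Gaussian covariance on unions of cuboids

Denote the right-hand side of (5) by $\varepsilon_M^2=\sum_{l=1}^M\|Z_l\|^2$. In this subsection $\kappa$ may be any second-order field with continuous covariance. We first eliminate the eigenfunctions. The quantity that replaces them is the squared-kernel discrepancy of Gauthier and Suykens [8], who use its interpretation as a squared Hilbert-Schmidt norm. The same interpretation underlies the next proof.

**Proposition 3.3.** *If $\lambda_M>0$, then $\varepsilon_M^2\le\lambda_M^{-1}(\mathcal E\otimes\mathcal E)(\Gamma_\kappa^2)$, where $\Gamma_\kappa^2$ is the pointwise square.*

*Proof.* Put $\zeta_l=\lambda_l^{-1/2}\int_D\kappa_l\tilde\kappa\,dx$ for $l\le M$. By the eigenvalue equation, $\langle\tilde\kappa(x),\zeta_l\rangle=\sqrt{\lambda_l}\,\kappa_l(x)$, and the $\zeta_l$ are orthonormal. Let $T\in L^2(\Omega\times\Omega)$ be the result of applying $\mathcal E$ to $x\mapsto\tilde\kappa(x)\otimes\tilde\kappa(x)$. By (3),

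$$\|T\|^2=(\mathcal E\otimes\mathcal E)(\Gamma_\kappa^2),\qquad\langle T,\zeta_l\otimes Z_l\rangle=\sqrt{\lambda_l}\,\mathcal E\big(\kappa_l\langle\tilde\kappa,Z_l\rangle\big)=\sqrt{\lambda_l}\,\|Z_l\|^2 .$$

The elements $\zeta_l\otimes Z_l/\|Z_l\|$ with $Z_l\ne0$ are orthonormal. Bessel's inequality gives $\sum_{l\le M}\lambda_l\|Z_l\|^2\le\|T\|^2$, and $\lambda_l\ge\lambda_M$ completes the proof. ∎

Now let $D$ be the union of closed axis-parallel cuboids $C_1,\dots,C_L$ with disjoint interiors, and let $h_{m1},\dots,h_{md}$ be the edge lengths of $C_m$. Let $\mathcal Q$ consist of the product of $S$-point Gauss-Legendre rules on each cuboid, so that $R=S^dL$. Put

$$B=\sum_{m=1}^L|C_m|\sum_{i=1}^dh_{mi}^{2S}.$$

**Theorem 3.4.** *For these $D$ and $\mathcal Q$, suppose that $\Gamma_\kappa(x,y)=\exp(-a^2|x-y|^2)$ with $a>0$, and that $\lambda_M>0$. Then*

$$\varepsilon_M^2\le\frac{4^{1-S}a^{4S}B^2}{\lambda_M\,(2S)!}.\tag{6}$$

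*Proof.* On an interval of length $h$, the Gauss-Legendre weights are positive and sum to $h$. For $\varphi\in C^{2S}$, the error of the rule is at most

$$\frac{c_Sh^{2S+1}}{(2S)!}\|\varphi^{(2S)}\|_\infty,\qquad c_S=\frac1{(2S+1)\binom{2S}{S}^2},$$

see [2, Section 2.7]. The standard inequality $\binom{2S}{S}\ge4^S/(2\sqrt S)$ gives $c_S\le2\cdot16^{-S}$. Replacing the integrals by quadratures one coordinate at a time and summing over the cuboids, we obtain for smooth $\varphi$

$$|\mathcal E(\varphi)|\le\frac{2\cdot16^{-S}B}{(2S)!}\max_i\|\partial_i^{2S}\varphi\|_\infty.\tag{7}$$

If $N$ is a standard Gaussian vector in $\mathbb R^d$, then $\Gamma_\kappa^2(x,y)=\mathbb E\cos\big(2aN\cdot(x-y)\big)$. Differentiation and the Cauchy-Schwarz inequality give

$$\big|\partial_{x_i}^{2S}\partial_{y_j}^{2S}\Gamma_\kappa^2\big|\le(2a)^{4S}\,\mathbb EN_1^{4S}=4^Sa^{4S}\binom{4S}{2S}(2S)!\le64^Sa^{4S}(2S)!.$$

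Applying (7) in $x$ and then in $y$ yields $(\mathcal E\otimes\mathcal E)(\Gamma_\kappa^2)\le4^{1-S}a^{4S}B^2/(2S)!$. Proposition 3.3 now gives (6). ∎

**Remark 3.5.**

1. The error bound in [6, Theorem 3.3] is at least $\frac{a^{4S}B^2}{(2S)!}\,|D|\sum_{l\le M}\lambda_l^{-2}$. Since $|\Gamma_\kappa|\le1$, we have $\lambda_M\le|D|$. Hence (6) implies that bound and improves it by at least the factor $4^{1-S}\lambda_M/|D|$.

2. Under Assumption 1, (6) bounds $\|\boldsymbol\xi-\boldsymbol\eta\|_F^2$ for an approximation of rank at most $S^dL+1$. We do not examine which mean functions, if any, make the Gaussian covariance that of a log-normal field. By Remark 3.2, the error bound holds for every second-order field with this covariance.
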